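# A Sharp Tail Threshold for Convergence of the Bayesian EM Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov theory shows that a strict local maximizer of the posterior is a stable equilibrium of maximum a posteriori expectation-maximization (MAP-EM), and that it attracts nearby trajectories if it is also an isolated fixed point. We determine exactly when more can be said for Gaussian mixtures with unknown means, fitted to an arbitrary data distribution. Consider the distributions whose $L^q$ norms are $\mathcal O(\mu_q)$. If $\sum_q 1/(q\mu_q)=\infty$, then every trajectory converges, isolation is automatic, and the rate is at least polynomial. If the series converges, all three conclusions fail. Thus doubly exponential tails suffice, while Gaussian tails do not. In particular, for two components in $\mathbb R^3$ with a flat or Gaussian prior, we construct a smooth density within a factor $1\pm\varepsilon$ of a Gaussian on which population EM fails to converge from almost every initialization. For two other such densities, the global maximizer has a basin of measure zero, or is approached more slowly than any prescribed rate.

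## 1. Introduction

Our starting point is the Lyapunov analysis of the EM algorithm (Dempster et al., 1977) by Romero et al. (2019, 2020). They obtain stability at strict local maximizers of the posterior, asymptotic stability when the maximizer is also an isolated fixed point, and rates under further inequalities that are hard to check. Their running example is a Gaussian mixture with Gaussian priors on its means. This model is so regular that one may hope to remove the additional hypotheses.

Existing results encourage that hope. Population EM, the infinite-sample iteration on which much of the statistical theory rests (Balakrishnan et al., 2017), converges globally for two balanced Gaussians (Xu et al., 2016; Daskalakis et al., 2017), and its least-squares variant tolerates some misspecification (Qian et al., 2019). The known failures for Gaussian mixtures include convergence to a bad local maximizer (Jin et al., 2016), polynomially slow convergence (Dwivedi et al., 2020a,b), and slow escape from saddle points (arXiv:2612.34252). It is classical that monotonicity alone does not force the iterates to converge (Wu, 1983), but the example of Boyles (1983) is a specially designed *generalized* EM sequence. Descent methods on analytic objectives do converge when bounded (Absil et al., 2005; Attouch and Bolte, 2009), and Noll (2025) applies related ideas to EM.

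In this paper, we show that the answer depends on the tails of the data, and we locate the threshold exactly (Theorem 8). It lies near $\mathbb P(|Y|>r)=\exp(-e^r)$. For lighter tails, isolation is automatic and a polynomial rate always holds, in every dimension and for any number of components (Theorem 6). For heavier tails, including Gaussian ones, isolation cannot be dropped, it implies no rate at all, and EM need not converge (Theorem 7).

Compared with earlier counterexamples, ours use exact EM on the standard two-component model, and they apply to almost every initial state. We know of no earlier example of a bounded, non-convergent trajectory, or of slower-than-polynomial convergence, for this algorithm. Spiralling trajectories of freely chosen smooth functions are well known (Palis and de Melo, 1982; Absil et al., 2005), and we borrow their shape. The difficulty here is that only the data distribution may be chosen. We must therefore invert a strongly smoothing integral operator exactly, while keeping the density positive. Our examples are misspecified and concern the population iteration. Corollary 9 describes their effect on finite samples.

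## 2. Background: MAP-EM for Gaussian Mixtures

Let $Y$ have distribution $P$ on $\mathbb R^d$, with finite second moment, and write $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. We fit the mixture $p(y|\theta)=\sum_{m=1}^M\alpha_m\phi_m(y|\theta_m)$, where $\phi_m(\cdot|\theta_m)$ is the density of $\mathcal N(\theta_m,\Sigma_m)$. The weights $\alpha_m>0$ and covariances $\Sigma_m\succ0$ are known. The objective is

$$\ell(\theta)=-\mathbb E\log p(Y|\theta)+\frac12\sum_{m=1}^M(\theta_m-\theta_{m,0})^\top\Lambda_m(\theta_m-\theta_{m,0}),\qquad \Lambda_m\succeq0 .$$

If $P$ is the empirical distribution of $N$ observations, then $N\ell$ is, up to a constant, the negative log-posterior for Gaussian priors with precisions $N\Lambda_m$. A general $P$ gives the population version. The prior is *flat* if every $\Lambda_m=0$, and *proper* if every $\Lambda_m\succ0$. A proper prior makes $\ell$ radially unbounded.

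Let $\hat\alpha_m=\alpha_m\phi_m(Y|\theta_m)/p(Y|\theta)$. The E-step produces a quadratic that touches $\ell$ from above at $\theta$. Its Hessian $H(\theta)\succ0$ is block diagonal, with blocks $\Lambda_m+\mathbb E[\hat\alpha_m]\Sigma_m^{-1}$. Hence EM is the system $\theta[k+1]=F(\theta[k])$, where

$$F(\theta)=\theta-H(\theta)^{-1}\nabla\ell(\theta),\qquad \ell(F(\theta))\le\ell(\theta)-\tfrac12\nabla\ell(\theta)^\top H(\theta)^{-1}\nabla\ell(\theta).\tag{1}$$

The equilibria are the critical points of $\ell$. Along a bounded trajectory, the steps tend to zero and every accumulation point is an equilibrium. As in Romero et al. (2020), Lyapunov's theorem applied to $\ell-\ell(\theta^\star)$ shows that a strict local minimizer $\theta^\star$ is stable, and that it is asymptotically stable if it is an isolated equilibrium.

### 2.1. Two Components in Three Dimensions

All our examples use

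$$d=3,\quad M=2,\quad \alpha_m=\tfrac12,\quad \Sigma_m=I,\quad \theta_{m,0}=0,\quad \Lambda_m=\tfrac{T-1}{2}I,\tag{2}$$

with $T\ge1$, so that $T=1$ is the flat prior. The distribution $P$ will have an even density. Put

$$w=\frac{\theta_1-\theta_2}{2},\qquad b=\frac{|\theta_1|^2-|\theta_2|^2}{4},\qquad \Psi(w,b)=\mathbb E\log\cosh(\langle w,Y\rangle-b).$$

Then $\hat\alpha_1=\frac12(1+\tanh(\langle w,Y\rangle-b))$. With $g=\nabla_w\Psi$ and $h=\partial_b\Psi\in(-1,1)$, one EM step is

$$\theta_1^+=\frac{g}{T-h},\qquad\theta_2^+=-\frac{g}{T+h},\qquad w^+=\frac{Tg}{T^2-h^2},\qquad b^+=\frac{h\,|w^+|^2}{T}.\tag{3}$$

Thus $(w,b)$ evolves autonomously. Since $P$ is even, $w^+$ is even in $b$ and $b^+$ is odd in $b$. Also,

$$\ell(w,-w)=\text{const}+\tfrac T2|w|^2-\Psi(w,0).\tag{4}$$

For a unit vector $u$, the function

$$\Phi_u(r)=\langle u,w^+(ru,0)\rangle=T^{-1}\,\mathbb E\big[\langle u,Y\rangle\tanh(r\langle u,Y\rangle)\big]\qquad(r\ge0)$$

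is increasing, bounded and strictly concave, and $\Phi_u(0)=0$.

## 3. The Dynamical Systems Approach

We start from a distribution for which EM has a whole sphere of equilibria. We then perturb the distribution so that EM drifts along the sphere in a prescribed way. Throughout this section the model is (2), and the following two assumptions hold.

**Assumption 1.** The base distribution $P_0$ on $\mathbb R^3$ is rotation invariant, with a density, a finite third moment, and covariance $vI$. The masses $\nu_j=P_0(2^j\le|Y|<2^{j+1})$ are positive for $j\ge j_0$, and

$$\sum_{j\ge j_0}2^{-j}\log\log(e/\nu_j)<\infty .$$

This condition has the form of the log-log condition of Levinson (1940). Gaussians satisfy it, since for them $\log\log(e/\nu_j)=\mathcal O(j)$. The next assumption will rule out unwanted equilibria.

**Assumption 2.** Either (a) $P_0=\mathcal N(0,vI)$ and $1\le T<v$, or (b) $\sqrt2\le T<v<T^3$.

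### 3.1. Equilibria

Under $P_0$, the function $\Phi_u$ does not depend on $u$, and $\Phi_u'(0)=v/T>1$. It therefore has a unique positive fixed point $\rho$, and $0<\Phi_u'(\rho)<1$. Set

$$\bar\theta(u)=(\rho u,-\rho u)\quad(u\in\mathbb S^2),\qquad \beta=1/(T\rho^2).$$

A *profile* is a smooth even function $\eta:\mathbb R^3\to\mathbb R$ that is bounded together with each of its derivatives, and has mean zero on every sphere centered at the origin. If $|\eta|\le\varepsilon<1$, we call $P=(1+\eta)P_0$ an *$\varepsilon$-perturbation*. It is a probability distribution, and $|Y|$ has the same law under $P$ as under $P_0$.

Write $\Psi_\eta(w)=\mathbb E_{P_0}[\eta(Y)\log\cosh\langle w,Y\rangle]$. We say that $\eta$, or $P$, *realizes* a function $V:\mathbb S^2\to\mathbb R$ if

$$\Psi_\eta(\rho u)=\text{const}-V(u),\qquad \partial_r\Psi_\eta(ru)\big|_{r=\rho}=0\qquad(u\in\mathbb S^2).\tag{5}$$

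Gradients of functions on $\mathbb S^2$ are always tangential. By (3)–(5), a perturbation that realizes $V$ satisfies

$$\ell(\bar\theta(u))=\text{const}+V(u),\qquad w^+(\rho u,0)=\rho\,(u-\beta\nabla V(u)),\qquad\Phi_u(\rho)=\rho .\tag{6}$$

Along a trajectory, we write $(w_k,b_k)$ for the coordinates of $\theta[k]$, and $u_k=w_k/|w_k|$.

**Lemma 1.** *There is $\varepsilon_0>0$, depending only on $P_0$ and $T$, such that the following hold for every $\varepsilon_0$-perturbation that realizes a function $V$.*

1. *The equilibria are $0$ and the points $\bar\theta(u)$ with $\nabla V(u)=0$.*
2. *The global minimizers of $\ell$ are the points $\bar\theta(u)$ for which $u$ minimizes $V$.*
3. *If $w_0\ne0$, then all $w_k\neq0$, $\;|\theta[k]-\bar\theta(u_k)|\to0$, and $\nabla V(u_k)\to0$.*

The proof is in Appendix A.

### 3.2. Motion Along the Sphere

Call a pair $u,u^+\in\mathbb S^2$ a *descent step* for $V$ if

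$$\nabla V(u)\ne0\qquad\text{and}\qquad|u^+-u+\beta\nabla V(u)|\le\tfrac\beta4|\nabla V(u)|.\tag{7}$$

The error in (7) is relative. This matters because our functions $V$ will be extremely flat. Let $E\subset\mathbb S^2$ be the union of the equator and the two poles.

**Lemma 2.** *The number $\varepsilon_0$ in Lemma 1 can be chosen so that, for Lebesgue-almost every $\theta[0]\in\mathbb R^6$, one of the following holds:*

1. *$u_k$ converges to a critical point of $V$ outside $E$;*
2. *$(u_k,u_{k+1})$ is a descent step for $V$ for all large $k$.*

The proof is in Appendix B.

### 3.3. Prescribing a Lyapunov Function

We now ask which functions can be realized. The next result is the main step of the construction, and it is the only place where the series in Assumption 1 is used. It says that any smooth even function becomes exactly realizable after a suitable averaging over arbitrarily small distances.

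**Proposition 3.** *For every $\delta>0$ there is a random rotation $R$ of $\mathbb R^3$, with $\|R-I\|\le\delta$, such that the operator $Sf(u)=\mathbb E f(Ru)$ has the following properties. It acts on the spherical harmonics of degree $n$ as multiplication by a scalar $\hat R_n$. For every even $f\in C^\infty(\mathbb S^2)$, some profile realizes $Sf$.*

The proof is in Appendix C. We use it to turn two given functions into Lyapunov functions for the motion along the sphere. Let $z$ be the height and $\varphi$ the longitude of $u\in\mathbb S^2$. Fix a smooth nonincreasing function $\zeta$ with $\zeta(z)=1$ for $z\le1/3$ and $\zeta(z)=0$ for $z\ge2/3$. Define

$$W_{\rm pole}(u)=1-z^2,\qquad W_{\rm spiral}(u)=z\Big(1-\frac{\zeta(z)}3\big(1+\cos(\varphi-1/z)\big)\Big)\quad(z>0).$$

Extend $W_{\rm spiral}$ by $W_{\rm spiral}(-u)=W_{\rm spiral}(u)$, and by zero on the equator. Then $|z|/3\le W_{\rm spiral}\le|z|$. For $0<z<1$, its derivative in $z$ along the curves $\varphi-1/z=\text{const}$ is at least $1/3$.

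Consequently, each of these two functions $W$ is even and continuous, takes values in $[0,1]$, and is smooth where it is positive. For each of them, $W^{-1}(\{0,1\})=E$, and there are no critical points outside $E$.

**Proposition 4.** *Let $W$ be $W_{\rm pole}$ or $W_{\rm spiral}$, let $\vartheta:(0,1]\to(0,\infty)$ be nondecreasing, and let $0<\varepsilon<1$. There are functions $V$ and $\widetilde V$, each realized by an $\varepsilon$-perturbation, with the following properties.*

1. *Both are nonnegative and vanish exactly where $W=0$.*
2. *The critical set of $V$ is $E$. That of $\widetilde V$ contains $E$ and the bands $\{4<16^iW<8\}$, $i\ge1$.*
3. *Every descent step for either function satisfies $W(u^+)<W(u)$ and $|u^+-u|\le\vartheta(W(u))$.*

The proof is in Appendix D.

## 4. Main Results: Convergence and Non-Convergence of EM

### 4.1. Convergence Under Light Tails

We return to the general mixture of Section 2. For bounded data, $\ell$ is analytic, and convergence follows from the classical Łojasiewicz argument. For unbounded data, we use the following known extension of the Łojasiewicz inequality to quasianalytic Denjoy–Carleman classes.

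**Lemma 5** (Bierstone and Milman, 2004; also Rolin et al., 2003, combined with Kurdyka, 1998). *Let $1=B_0\le B_1\le\cdots$ be a log-convex sequence with $\sum_{q\ge1}B_{q-1}/(qB_q)=\infty$. Let $f$ be a smooth function on a Euclidean space. Suppose that each compact set admits a constant $C$ such that $|\partial^\iota f|\le C^{|\iota|+1}\iota!\,B_{|\iota|}$ on that set, for all multi-indices $\iota$. Then, for every point $a$, there are $c>0$ and $\lambda\in(\frac12,1)$ such that $|\nabla f|\ge c\,|f-f(a)|^\lambda$ near $a$.*

**Theorem 6 (Convergence).** *Suppose that*

$$\sum_{q\ge1}\frac1{q\,(1+\|Y\|_q)}=\infty.\tag{8}$$

*Then every bounded trajectory of (1) has finite length and converges to an equilibrium $\theta^\star$, with $|\theta[k]-\theta^\star|=\mathcal O(k^{-a})$ for some $a>0$. Every strict local minimizer of $\ell$ is asymptotically stable. If the prior is proper, all trajectories are bounded.*

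**Proof.** By (8), all moments are finite. The sequence $B_q=\mathbb E(1+|Y|)^q$ is nondecreasing and log-convex. Carleman's inequality gives

$$e\sum_{q\ge1}\frac{B_{q-1}}{qB_q}\ \ge\ \sum_{q\ge1}(q!\,B_q)^{-1/q}\ \ge\ \sum_{q\ge1}\frac1{q\,(1+\|Y\|_q)}=\infty .$$

Let $\theta$ range over a compact set. There is $c>0$ such that a complex increment $\xi$ with $\|\xi\|_\infty\le c/(1+|y|)$ changes each quadratic $\log\phi_m(y|\theta_m)$ by at most $1/3$ in modulus. The ratio $p(y|\theta+\xi)/p(y|\theta)$ is then a convex combination of numbers within $1/2$ of $1$. Its logarithm is therefore holomorphic in $\xi$ and bounded by $1$. Cauchy's estimates give

$$|\partial^\iota_\theta\log p(y|\theta)|\le\iota!\,\big((1+|y|)/c\big)^{|\iota|}\qquad(|\iota|\ge1).$$

Taking expectations shows that Lemma 5 applies to $\ell$.

The rest is the argument of Absil et al. (2005) and Attouch and Bolte (2009). Let $\theta^\star$ be an accumulation point of a bounded trajectory, and let $D_k=\ell(\theta[k])-\ell(\theta^\star)\downarrow0$. If some $D_k=0$, the trajectory is eventually constant. Otherwise, (1) and Lemma 5 show that, whenever $\theta[k]$ is near $\theta^\star$,

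$$D_k-D_{k+1}\ge cD_k^{2\lambda},\qquad|\theta[k+1]-\theta[k]|\le C\,\frac{D_k-D_{k+1}}{D_k^\lambda}\le C'\big(D_k^{1-\lambda}-D_{k+1}^{1-\lambda}\big).$$

The second bound telescopes. Hence a trajectory that comes close enough to $\theta^\star$ stays near it, and its remaining length is at most $C'D_k^{1-\lambda}$. The first bound then gives $D_k=\mathcal O(k^{-1/(2\lambda-1)})$.

Finally, Lemma 5 shows that a strict local minimizer is an isolated critical point, so it is asymptotically stable. Boundedness under a proper prior follows from radial unboundedness. ∎

### 4.2. Non-Convergence and Arbitrarily Slow Convergence

For the model (2), let $\theta^\star=\bar\theta(e_3)$, where $e_3$ is the north pole. The point $-\theta^\star$ describes the same mixture with its labels exchanged.

**Theorem 7 (Counterexamples).** *Let Assumptions 1–2 hold. For instance, let $P_0=\mathcal N(0,vI)$ with any $v>T\ge1$. Let $0<\varepsilon<1$, and let $\tau_k\to0$ be any positive sequence. Each of the following occurs for some $\varepsilon$-perturbation of $P_0$.*

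**(a)** *For almost every $\theta[0]\in\mathbb R^6$, the trajectory is bounded and its set of accumulation points is the whole circle $\{\bar\theta(u):u\perp e_3\}$.*

**(b)** *The only global minimizers of $\ell$ are $\pm\theta^\star$, so both are strict and stable. Nevertheless, the initial states from which EM converges to either of them form a set of measure zero.*

**(c)** *The only global minimizers of $\ell$ are $\pm\theta^\star$. Both are isolated, asymptotically stable equilibria, and almost every trajectory converges to one of them. Nevertheless, almost every trajectory is at distance at least $\tau_k$ from both, for all large $k$.*

**Proof.** We may assume that $\varepsilon\le\varepsilon_0$. In each case we apply Proposition 4, and the claims about minimizers and equilibria follow from Lemma 1.

If we realize the function $V$ of Proposition 4, the first alternative of Lemma 2 is impossible. Almost every trajectory therefore satisfies, with $W_k=W(u_k)$ and for all large $k$,

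$$0<W_{k+1}<W_k<1,\qquad|u_{k+1}-u_k|\le\vartheta(W_k).\tag{9}$$

The accumulation points of $u_k$ lie in $E$, so $W_k\to0$.

*(a)* Take $W=W_{\rm spiral}$ and $\vartheta(t)=t^3$, and realize $V$. The heights satisfy $0\neq z_k\to0$ and $|z_{k+1}-z_k|\le|z_k|^3$. They eventually have constant sign, which we may take to be positive because $W$ is even. Moreover, $1/z_{k+1}-1/z_k\to0$. Discard finitely many terms, and choose real longitudes $\varphi_k$ with $\varphi_{k+1}-\varphi_k\to0$. The phases $\sigma_k=\varphi_k-1/z_k$ then have increments tending to zero.

Suppose that $\varphi_k$ is bounded, so that $\sigma_k\to-\infty$. For a large integer $i$, let $k<k'$ be the first indices with $\sigma_k\le-2\pi i$ and $\sigma_{k'}\le-2\pi i-\pi$. As $i\to\infty$, we have $\cos\sigma_k\to1$ and $\cos\sigma_{k'}\to-1$, while both $1/z_k$ and $1/z_{k'}$ equal $2\pi i+\mathcal O(1)$. Hence $W_{k'}/W_k\to3$, which contradicts (9).

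So $\varphi_k$ is unbounded and has vanishing increments. It therefore accumulates at every angle modulo $2\pi$.

*(b)* Take $W=W_{\rm pole}$ and $\vartheta(t)=t^2$, and realize $\widetilde V$. Consider a trajectory that converges to $\pm\theta^\star$ and starts outside the null set of Lemma 2. Since the poles lie in $E$, it must eventually take descent steps. As $W$ is $2$-Lipschitz, we get $0<W_k\to0$ and $W_{k+1}/W_k\to1$. Thus $u_k$ lands in the bands $\{4<16^iW<8\}$ infinitely often. There $\nabla\widetilde V=0$, which contradicts (7).

*(c)* Choose $1=t_0>t_1>\cdots$ tending to zero, with $t_k\ge\tau_k$ for large $k$. Put

$$\vartheta(t)=\tfrac14\min_{0\le i\le j+1}(t_i-t_{i+1})\qquad\text{for }t\in(t_{j+1},t_j].$$

Take $W=W_{\rm pole}$ and realize $V$. Since $W_k\to0$ and the steps tend to zero, almost every trajectory converges to $\theta^\star$ or to $-\theta^\star$.

If $k$ is large and $W_k\in(t_{j+1},t_j]$, then (9) gives $W_{k+2}\ge W_k-4\vartheta(W_k)>t_{j+2}$. The index $j$ thus grows by at most one every two steps, so $W_k\ge t_k$ for large $k$. The distance from $\theta[k]$ to $\pm\theta^\star$ is at least the distance from $w_k$ to the vertical axis. The latter is $|w_k|\sqrt{W_k}$, which eventually exceeds $W_k\ge\tau_k$. ∎

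In (a), the plane separating the two clusters never settles, and neither does the fitted density. With a flat prior we may take $v$ arbitrarily close to $1$. The data distribution is then arbitrarily close in total variation to $\mathcal N(0,I)$, which belongs to the model.

The same proofs, with the coordinate $b$ deleted, apply to the symmetric mixture $\frac12\mathcal N(w,I)+\frac12\mathcal N(-w,I)$ for almost every $w_0\in\mathbb R^3$. In that model the responsibilities determine $w$, so the identifiability assumption of Romero et al. (2020) holds as well. Part (b) then shows that isolation cannot be removed from the population form of their local convergence theorem. Part (c) shows that no rate can be added to its conclusion.

### 4.3. The Exact Threshold

For a positive nondecreasing sequence $\mu=(\mu_q)_{q\ge1}$, let $\mathcal P(\mu)$ be the class of distributions, in any dimension, with $\|Y\|_q=\mathcal O(\mu_q)$. Bounded, sub-Gaussian and subexponential data correspond to $\mu_q=1$, $\sqrt q$ and $q$.

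**Theorem 8 (Threshold).** *The following are equivalent, where statements 2–4 range over all $P\in\mathcal P(\mu)$ and all mixtures of Section 2 with proper priors.*

1. *$\sum_q1/(q\mu_q)=\infty$.*
2. *Every trajectory of EM converges.*
3. *Every strict local maximizer of the posterior is asymptotically stable.*
4. *There is a positive sequence $\tau_k\to0$, depending only on $\mu$, such that every trajectory converging to an asymptotically stable equilibrium has error $\mathcal O(\tau_k)$. The implied constant may depend on the problem and the trajectory.*

**Proof.** By Theorem 6, statement 1 implies the others, with $\tau_k=1/\log(k+2)$.

Suppose instead that the series converges. Then $\mu_q\to\infty$, so $q_j=\#\{q:\mu_q<2^j\}$ is finite. Let $P_0$ be the rotation-invariant distribution on $\mathbb R^3$ under which $|Y|$ is uniform on each interval $[2^j,2^{j+1})$, $j\ge2$, with mass $\nu_j=Z^{-1}2^{-j(q_j+1)}$. The normalizing constant satisfies $Z\le1$.

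We have $2^{j(q-q_j)}\le1$ if $q\le q_j$, and $2^{j(q-q_j)}\le\mu_q^q$ otherwise. Therefore

$$\mathbb E|Y|^q\le Z^{-1}2^q\sum_{j\ge2}2^{-j}\,2^{j(q-q_j)}\le Z^{-1}2^q\max(1,\mu_q)^q .$$

So $P_0$ and all its perturbations belong to $\mathcal P(\mu)$. Next, $\log(e/\nu_j)\le(j+1)(q_j+1)$, and

$$\sum_j2^{-j}\log(q_j+1)\le\sum_j2^{-j}\sum_{q\le q_j}\frac1q=\sum_q\frac1q\sum_{j:\,2^j>\mu_q}2^{-j}\le\sum_q\frac2{q\mu_q}<\infty .$$

Thus Assumption 1 holds. Since $v\ge16/3$, Assumption 2(b) holds with $T=v/2$. Parts (a) and (b) of Theorem 7 refute statements 2 and 3. Part (c), applied to $\sqrt{\tau_k}$, refutes statement 4. ∎

For example, the four statements hold for $\mu_q=\log(q+1)$, which corresponds to doubly exponential tails. They fail for $\mu_q=(\log(q+1))^{a}$ with any $a>1$.

### 4.4. Finite Samples

Every empirical distribution satisfies (8), so EM converges on each finite sample. The spiral is nevertheless visible as the sample grows.

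**Corollary 9.** *Let $Y_1,Y_2,\ldots$ be independent draws from the distribution of Theorem 7(a). Let $L_N$ be the total length of the EM trajectory for the model (2) and the first $N$ observations, started at $\theta[0]$. For almost every $\theta[0]$, almost surely, every $L_N$ is finite and $L_N\to\infty$.*

**Proof.** After one step, the means lie in the convex hull of the data and the origin. Theorem 6 therefore gives $L_N<\infty$. By the uniform law of large numbers, the sample EM map converges almost surely to $F$, uniformly on compact sets. Each fixed iterate thus converges to the corresponding population iterate. So $\liminf_N L_N$ is at least the length of the population trajectory, which is infinite. ∎

## 5. Conclusion and Next Steps

For Gaussian mixtures with unknown means, one series in the moments of the data decides how far the Lyapunov guarantees for MAP-EM can be improved. When it diverges, strict maximizers are always attractive and every trajectory converges at least polynomially fast. When it converges, as it does for the sub-Gaussian class, neither improvement is possible, even with two components and a random initialization.

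Two questions remain. Our spiral needs a two-dimensional set of equilibria, and we do not know whether non-convergence can occur for $d\le2$. Also, when covariances are estimated, the scores grow quadratically in the data, so the threshold may be different.

## Appendix A. Proof of Lemma 1

In Appendices A and B, $P$ is an $\varepsilon$-perturbation that realizes $V$. The constants $C$, and the required smallness of $\varepsilon$, depend only on $P_0$ and $T$. The derivatives of $\tanh$ are bounded and $P_0$ has a finite third moment. Hence the maps $(g,h)$ for $P$ and for $P_0$ differ by at most $C\varepsilon$ in $C^2$ norm.

We first prove three facts:

1. All trajectories are bounded.
2. All equilibria have $b=0$.
3. Under $P_0$, we have $|\partial_bb^+|<1$ at the points $(\rho u,0)$.

**Under Assumption 2(b).** The prior is proper, which gives the first fact. The symmetry of $P$ and the identity

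$$\tfrac12\big(\tanh(b+t)+\tanh(b-t)\big)=\frac{\sinh2b}{\cosh2b+\cosh2t}$$

give $|h|\le\tanh|b|\le|b|$. Since $\mathbb EY=0$, the Cauchy–Schwarz inequality for covariances gives $|g|^2\le(1+\varepsilon)v(1-h^2)$. Since $T^2\ge2$, we have $(T^2-h^2)^2\ge T^4(1-h^2)$. Therefore (3) yields

$$|b^+|\le(1+\varepsilon)\,vT^{-3}\,|b|,$$

which gives the other two facts.

**Under Assumption 2(a).** We have $|\theta_m^+|\le\mathbb E[\hat\alpha_m|Y|]/\mathbb E\hat\alpha_m$. By Jensen's inequality,

$$e^{|\theta_m^+|^2/(4v)}\le\frac{\mathbb E\,e^{|Y|^2/(4v)}}{\mathbb E\hat\alpha_m}\le\frac C{\mathbb E\hat\alpha_m}.$$

Let $t=(|\theta_1|+|\theta_2|)/2$. Each $\hat\alpha_m$ is at least $1/2$ on a half-space that contains the midpoint of the means. Hence $\mathbb E\hat\alpha_m\ge C^{-1}e^{-(t+1)^2/(2v)}$. Moreover, one of the two expectations is at least $1/2$. It follows that $t^+\le t/\sqrt2+C$. This proves the first fact, and it confines all equilibria to a compact set independent of $P$.

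Under $P_0$, Gaussian integration by parts turns $\Phi_u(\rho)=\rho$ into $\mathbb E\operatorname{sech}^2(\rho\langle u,Y\rangle)=T/v$. So $\partial_bb^+(\rho u,0)=\rho^2/v$. Since $\rho\le\mathbb E|\langle u,Y\rangle|<\sqrt v$, the third fact follows.

Suppose that $P_0$ has an equilibrium with $b\ne0$. Exchanging labels if necessary, assume that $b>0$. Then $w\neq0$, and $X=b-\langle w,Y\rangle$ is $\mathcal N(b,s^2)$ with $s>0$. We have $h=\mathbb E\tanh X$ and $\langle w,g\rangle=\mathbb E[X\tanh X]-bh$. By (3), the equilibrium satisfies $Tb=h|w|^2$ and $(T^2-h^2)|w|^2=T\langle w,g\rangle$. These equations give $T|w|^2=\mathbb E[X\tanh X]$, and therefore

$$T^2b=\mathbb E[\tanh X]\;\mathbb E[X\tanh X].$$

The conditional mean of $\operatorname{sign}X$ given $|X|$ is $\xi=\tanh(b|X|/s^2)$, a nonnegative increasing function of $|X|$. In particular, $0<\mathbb E\tanh X<\mathbb E\xi$. Chebyshev's association inequality now gives

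$$T^2b<\mathbb E\xi\;\mathbb E|X|\le\mathbb E[\xi|X|]=b,$$

which is impossible. So the equilibria for $P_0$ are exactly $0$ and the points $\bar\theta(u)$.

At all these points $|\partial_bb^+|<1$, the derivative being zero at the origin. Choose $r_1>0$ so that this inequality holds on the compact set where $|b|\le r_1$ and $|w|$ is within $r_1$ of $\{0,\rho\}$. For small $\varepsilon$, it holds there for $P$ too. By compactness, this set also contains the coordinates of every equilibrium for $P$. Since $b^+(w,0)=0$, the second fact follows.

**Conclusion.** An equilibrium with $b=0$ has the form $(w,-w)$. If $w=ru$ with $r>0$, then $\Phi_u(r)=r$, and strict concavity together with (6) forces $r=\rho$. Part 1 now follows from (6).

Every trajectory is bounded and decreases $\ell$, so the infimum of $\ell$ is attained on the compact set of equilibria. By (4), $\partial_r\ell(ru,-ru)=T(r-\Phi_u(r))<0$ for $0<r<\rho$. Thus the origin is not a minimizer, and (6) gives part 2.

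For $w\ne0$, we have

$$\langle w,g\rangle=\mathbb E\Big[\langle w,Y\rangle\big(\tanh(\langle w,Y\rangle-b)-\tanh(-b)\big)\Big]>0,$$

so $w^+\ne0$. Also, $g(0,b)=0$ and $D_wg(0,0)=\mathbb E[YY^\top]\succeq(1-\varepsilon)vI\succ TI$. Hence $|w^+|\ge|g|/T>|w|$ whenever $w\ne0$ and $(w,b)$ is near the origin. A trajectory with $w_0\ne0$ therefore cannot converge to $0$. Its steps tend to zero, so its accumulation points form a connected set of equilibria. That set cannot contain the isolated equilibrium $0$, which proves part 3. ∎

## Appendix B. Proof of Lemma 2

Use the coordinates $u=w/|w|$ and $x=(|w|-\rho,b)$.

Under $P_0$, rotation invariance gives $u^+=u$, and $x^+$ depends only on $x$. By parity in $b$, its Jacobian at $x=0$ is diagonal. The diagonal entries are $\Phi_u'(\rho)$ and $\partial_bb^+$, both of modulus less than one. Fix a small $r_0\in(0,1)$ and numbers $\kappa_0<\kappa<1$ such that $\|D_xx^+\|\le\kappa_0$ on $U=\{|x|\le r_0\}$.

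Under $P$, the map $(u,x)\mapsto(u^+,x^+)$ changes by at most $C\varepsilon$ in $C^2(U)$. By (5), the function $\Gamma(u)=|\nabla V(u)|$ is bounded by $C\varepsilon$ and is $C\varepsilon$-Lipschitz.

**Step 1: expansion near the sphere.** At $x=0$, (6) gives $u^+=u-\beta\nabla V(u)+\mathcal O(\Gamma^2)$ and $x^+=\mathcal O(\Gamma^2)$. We claim that $D_xu^+=\mathcal O(\Gamma)$ there.

The derivative in $b$ vanishes by parity. For the radial derivative, differentiate the identity $\langle w,w^+(w,0)\rangle=\rho^2$, valid on $|w|=\rho$, in a direction $e\perp u$. The matrix $D_ww^+(w,0)=T^{-1}\nabla_w^2\Psi(w,0)$ is symmetric, so

$$\langle e,(D_ww^+)u\rangle=-\rho^{-1}\langle e,w^+\rangle=\beta\langle e,\nabla V(u)\rangle .$$

Thus $(D_ww^+)u$ is a bounded multiple of $u$, plus $\mathcal O(\Gamma)$. Since $u^+=u+\mathcal O(\Gamma)$, its component orthogonal to $u^+$ is $\mathcal O(\Gamma)$. This proves the claim.

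We also have $D_x^2u^+=\mathcal O(\varepsilon)$ on $U$. Taylor's theorem gives

$$|u^+-u+\beta\nabla V(u)|\le C\big(\Gamma^2+\Gamma|x|+\varepsilon|x|^2\big),\qquad|x^+|\le(\kappa_0+C\varepsilon)|x|+C\Gamma^2.\tag{10}$$

In particular, $U$ is forward invariant for small $\varepsilon$. By Lemma 1, every trajectory with $w_0\ne0$ enters $U$.

**Step 2: an invariant region.** Let $\Omega=\{(u,x)\in U:|x|^2<\Gamma(u)\}$. On $\Omega$, the first bound in (10) is at most $C\sqrt\varepsilon\,\Gamma$, so $(u,u^+)$ is a descent step. Moreover,

$$|x^+|^2\le\kappa^2\,\Gamma(u)<(1-C\varepsilon)\Gamma(u)\le\Gamma(u^+).$$

Hence $\Omega$ is forward invariant, and trajectories that enter it satisfy the second alternative.

On $U\setminus\Omega$, (10) gives $|x^+|\le\kappa|x|$ and $|u^+-u|\le C|x|^2$. A trajectory that starts in $U$ and never enters $\Omega$ therefore converges, with

$$|u_k-u_\infty|\le C\kappa^{2k}.\tag{11}$$

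The point $u_\infty$ is critical for $V$ by Lemma 1. Let $\mathcal X\subset U$ be the set of starting points of such trajectories for which $u_\infty\in E$. It is closed, because $\Omega$ is relatively open and the convergence in (11) is uniform.

**Step 3: $\mathcal X$ is null.** For two points of $U$, let $\Delta u$ and $\Delta x$ be the distances between their respective coordinates. The $C^1$ comparison with $P_0$ gives

$$\Delta u^+\ge\Delta u-C\varepsilon(\Delta u+\Delta x),\qquad\Delta x^+\le\kappa_0\Delta x+C\varepsilon(\Delta u+\Delta x).$$

For small $\varepsilon$, the condition $\Delta x\le\Delta u$ is therefore preserved, and under it $\Delta u^+\ge\kappa^{1/2}\Delta u$.

Fix $x_0$, and consider the points $u_0$ with $(u_0,x_0)\in\mathcal X$. By (11), their images $u_k$ lie within $C\kappa^{2k}$ of $E$. These images can be covered by $\mathcal O(\kappa^{-2k})$ sets of diameter $\kappa^{2k}$. By the preceding paragraph, the points $u_0$ can be covered by the same number of sets of diameter $\kappa^{3k/2}$. Their total area is $\mathcal O(\kappa^k)$ for every $k$, and so it is zero. By Fubini's theorem, $\mathcal X$ is null.

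**Step 4: preimages.** Since $P$ has a density, $\nabla^2\Psi\succ0$, so $(w,b)\mapsto(g,h)$ is a local diffeomorphism. By (3), so is $(g,h)\mapsto(w^+,b^+)$ wherever $g\ne0$. Finally, $\theta\mapsto(w,b)$ is a submersion wherever $w\ne0$. Preimages of null sets under these maps are null. Hence almost no trajectory ever meets $\mathcal X$. ∎

## Appendix C. Proof of Proposition 3

We expand in spherical harmonics, as is standard for integrals of ridge functions (see, for example, Bach, 2017). Let $L_n$ be the Legendre polynomial of degree $n$. For even $n\ge2$ and $s>0$, define

$$\gamma_n(s)=\frac{(-1)^{n/2+1}}2\int_{-1}^1\log\cosh(sx)\,L_n(x)\,dx .$$

Let $f_n$ be a spherical harmonic of degree $n$, and let $\psi$ be bounded. By rotation invariance and the Funk–Hecke formula, the function $\eta(y)=(-1)^{n/2}\psi(|y|)f_n(y/|y|)$ satisfies

$$\Psi_\eta(ru)=-f_n(u)\;\mathbb E_{P_0}\big[\psi(|Y|)\,\gamma_n(r|Y|)\big].\tag{12}$$

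So (5) imposes two linear conditions on $\psi$ in each degree. We solve them using two shells, chosen according to the following estimates.

**Lemma 10.** *Let $a=\pi/(2s)$. Then*

$$\gamma_n(s)\ge\frac{\pi\,e^{-(n+1)a}}{(n+1)^2},\qquad\frac{(n-1)\,a}{\sqrt{1+a^2}}\le\frac{s\gamma_n'(s)}{\gamma_n(s)}\le(n+1)a+\frac32 .$$

**Proof.** For $a>0$, set

$$p(a)=\frac{(-1)^{n/2}}2\int_{-1}^1\frac{a\,L_n(x)}{x^2+a^2}\,dx .$$

By Neumann's formula $Q_n(z)=\frac12\int_{-1}^1L_n(x)(z-x)^{-1}dx$, this is a constant multiple of the Legendre function $Q_n(\mathrm ia)$ (Whittaker and Watson, 1927, Chapter XV). Legendre's equation becomes

$$\big((1+a^2)p'\big)'=n(n+1)\,p .$$

Since $\int L_n=0$, we have $p(a)=\mathcal O(a^{-3})$ at infinity. At the origin,

$$p(0+)=\frac\pi2\,2^{-n}\binom n{n/2}\ge\frac\pi{2(n+1)}.$$

The differential equation excludes a negative minimum and a double zero, so $p>0$. Then $(1+a^2)p'$ is strictly increasing, and $p(\infty)=0$ forces $p'<0$.

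Put $a=\sinh t$ and $\xi=-\frac d{dt}\log p>0$. Then

$$\xi'=\xi^2-\xi\tanh t-n(n+1).$$

If $\xi\le n$ somewhere, then $\xi'\le-n$ from that point on, and $\xi$ reaches zero. If $\xi>n+1$ somewhere, then $\xi'\ge(\xi-n-1)(\xi+n)$, and $\xi$ blows up in finite time. Both are impossible, so $n\le\xi\le n+1$.

It follows that $p(a)\ge p(0+)e^{-(n+1)a}$. It also follows that the logarithmic derivative of $p(\sinh t)\cosh t$ lies in $[-(n+1),-(n-1)]$. Therefore $J(a)=\int_a^\infty p$ satisfies

$$\frac{p(a)\sqrt{1+a^2}}{n+1}\le J(a)\le\frac{p(a)\sqrt{1+a^2}}{n-1}.\tag{13}$$

Now let $a=\pi/(2s)$ and $a_i=(2i+1)a$. The product formula for $\cosh$ gives

$$\log\cosh(sx)=\sum_{i\ge0}\log\Big(1+\frac{x^2}{a_i^2}\Big)=\sum_{i\ge0}\int_{a_i}^\infty\Big(\frac2t-\frac{2t}{x^2+t^2}\Big)dt .$$

Integrating against $L_n$, and then differentiating, we obtain

$$\gamma_n(s)=2\sum_{i\ge0}J(a_i),\qquad s\gamma_n'(s)=2\sum_{i\ge0}a_i\,p(a_i).$$

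Both series converge locally uniformly, by the decay of $p$. The term $i=0$ and (13) give the lower bound on $\gamma_n$. Applying (13) term by term gives the lower bound on the ratio.

For the upper bound, (13) gives $a_0p(a_0)\le(n+1)a\,J(a_0)$. Since $p$ is decreasing, summation by parts gives

$$\sum_{i\ge1}a_i\,p(a_i)\le\sum_{i\ge1}\big(i+\tfrac12\big)\big(J(a_{i-1})-J(a_i)\big)\le\frac32\sum_{i\ge0}J(a_i).$$

Adding the two bounds completes the proof. ∎

**Lemma 11.** *There are a positive nonincreasing sequence $(\omega_n)$ with $\sum_l\omega_{2^l}<\infty$, and functions $\psi_n\in C_c^\infty(0,\infty)$ for even $n\ge2$, such that*

$$\mathbb E_{P_0}\big[\psi_n(|Y|)\,\gamma_n(\rho|Y|)\big]=1,\qquad\mathbb E_{P_0}\big[\psi_n(|Y|)\,\rho|Y|\,\gamma_n'(\rho|Y|)\big]=0.\tag{14}$$

*The $\psi_n$ vanish on a common neighborhood of $0$, and $\|\psi_n\|_{C^q}\le C_qe^{n\omega_n}$ for every $q$, with $C_q$ independent of $n$.*

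**Proof.** *Any single degree.* The function $\gamma_n$ is positive and analytic. It is $\mathcal O(s^2)$ at $0$ and $\mathcal O(s)$ at infinity, so it is not a multiple of a power of $s$. Hence no nontrivial combination of $\gamma_n$ and $s\gamma_n'$ vanishes on a set of positive measure. Since $|Y|$ has a density, the two linear functionals in (14) are independent, and (14) is solvable. This takes care of any finite set of degrees.

*Large degrees.* Fix a smooth $\chi$ with $\mathbf 1_{[1,2]}\le\chi\le\mathbf 1_{[1/2,4]}$. Put

$$\chi_j(r)=\chi(2^{-j}r),\qquad A_j=\frac{\pi}{2\rho\,2^j},\qquad\underline\nu_j=\min(\nu_j,\nu_{j+7}),\qquad D_j=\log(e/\underline\nu_j).$$

We consider only indices $j\ge\max(j_0,1)$ with $A_j\le1/2$. For large $n$, let $j=j(n)$ be the largest such index for which

$$\sqrt n\,A_j\ge100\,D_j.\tag{15}$$

Then $nA_j\ge100$ and $nA_j\ge\log(2n^2/\underline\nu_j)$.

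With $s=\rho r$, the number $a=\pi/(2s)$ lies in $[A_j/4,2A_j]$ on the support of $\chi_j$. On the support of $\chi_{j+7}$ it is at most $A_j/64$. By Lemma 10, the ratio $s\gamma_n'/\gamma_n$ is at least $nA_j/12$ on the first support. On the second support, it is positive and at most

$$\frac{3nA_j}{128}+\frac32\le\frac{nA_j}{24}.$$

Let $(I,\lambda I)$ be the values of the two functionals in (14) at $\chi_j$, and let $(I',\lambda'I')$ be their values at $\chi_{j+7}$. We have just shown that $\lambda\ge2\lambda'>0$. Lemma 10 also gives $I,I'\ge\underline\nu_j\,n^{-2}e^{-3nA_j}$. The function

$$\psi_n=\frac1{\lambda-\lambda'}\Big(\frac{\lambda}{I'}\,\chi_{j+7}-\frac{\lambda'}{I}\,\chi_j\Big)$$

satisfies (14). Its two coefficients have modulus at most $2n^2e^{3nA_j}/\underline\nu_j\le e^{4nA_j}$. We may thus take $\omega_n=4A_{j(n)}$, extended as a constant to small $n$. This sequence is nonincreasing, because $j(n)$ is nondecreasing.

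*Summability.* If $j(2^l)=j$, then (15) fails for $j+1$ and $n=2^l$. Hence $l\le C(j+\log D_{j+1})$. Therefore

$$\sum_l\omega_{2^l}\le C+C\sum_j2^{-j}\big(j+\log D_{j+1}\big),$$

which is finite by Assumption 1. ∎

We now construct $R$. The construction is a spherical version of the infinite convolution used to build non-quasianalytic cutoff functions (Hörmander, 1983, Section 1.3).

Consider the rotation by an angle $t\in(0,\pi]$ about a uniformly random axis. Its law is invariant under conjugation. By Schur's lemma, averaging over it multiplies the harmonics of degree $n$ by the normalized character

$$\frac{\sin((2n+1)t/2)}{(2n+1)\sin(t/2)},$$

whose modulus is at most $\min\{1,2/(nt)\}$.

For each $l\ge l_0$, take $N_l=\lceil2^{l+1}\omega_{2^l}\rceil$ such rotations with angle $6\cdot2^{-l}$, all independent. The sum of all the angles is at most $\sum_{l\ge l_0}(12\,\omega_{2^l}+6\cdot2^{-l})$, which is below $\delta$ if $l_0$ is large. The product of the rotations therefore converges to a rotation $R$ with $\|R-I\|\le\delta$. Its multiplier $\hat R_n$ is the product of the individual multipliers. For $2^l\le n<2^{l+1}$ and $l\ge l_0$,

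$$|\hat R_n|\le3^{-N_l}\le e^{-n\omega_n}.$$

Let $f=\sum_nf_n$ be the harmonic expansion of an even smooth function. Only even degrees occur, and $\sum_n\|f_n\|_{C^q}<\infty$ for every $q$. By Lemma 11, the series

$$\eta(y)=\sum_{n\ge2,\ n\text{ even}}(-1)^{n/2}\,\hat R_n\,\psi_n(|y|)\,f_n(y/|y|)$$

converges uniformly, together with all its derivatives, to a profile. By (12) and (14), this profile satisfies (5) with $V=\sum_n\hat R_nf_n=Sf$. ∎

## Appendix D. Proof of Proposition 4

Fix a smooth nondecreasing function $\Theta$ that equals $0$ on $(-\infty,1]$, equals $1$ on $[3,\infty)$, and is affine with positive slope on $[9/8,11/4]$. For $j\ge1$, the function $\Theta(2^jW)$ is smooth and even. Apply Proposition 3 with a small $\delta_j$ to obtain a rotation $R_j$, and put

$$V_j(u)=\mathbb E\,\Theta\big(2^jW(R_ju)\big).$$

Then $V_j\ge0$, and $V_j$ is realized by a profile $\eta_j$.

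**Choice of $\delta_j$.** By uniform continuity, we can arrange that $|W(R_ju)-W(u)|\le2^{-j}/8$ for all $u$. Consequently,

$$V_j=0\ \text{ near }\{2^jW\le\tfrac12\},\qquad V_j=1\ \text{ near }\{2^jW\ge\tfrac72\}.\tag{16}$$

We can also arrange that, on $\{W>0\}$,

$$|\nabla V_j-a_j\nabla W|\le\tfrac13\,a_j\,|\nabla W|,\tag{17}$$

where $a_j\ge0$ is a bounded function that vanishes on the two sets in (16) and is positive where $5/4\le2^jW\le5/2$.

To see this, take $a_j(u)=2^j\,\mathbb E\,\Theta'(2^jW(R_ju))$, and note that

$$\nabla V_j(u)=2^j\,\mathbb E\big[\Theta'(2^jW(R_ju))\,R_j^\top\nabla W(R_ju)\big].$$

On any compact set disjoint from $E$, the gradient $\nabla W$ is bounded away from zero. So $|R_j^\top\nabla W(R_ju)-\nabla W(u)|\le\frac13|\nabla W(u)|$ on that set when $\delta_j$ is small. For $j\ge2$, the set $\{1/2\le2^jW\le7/2\}$ is of this kind, and (17) follows.

For $j=1$, we must also treat a neighborhood of $\{W=1\}$. There $\Theta(2W)$ is affine in $W$, and $W$ is locally a constant plus a spherical harmonic of degree $n=1$ or $n=2$. On a fixed smaller neighborhood, and for small $\delta_1$, we therefore have $\nabla V_1=2\Theta'(2)\hat R_n\nabla W$. Since $\hat R_n\to1$ as $\delta_1\to0$, (17) holds there too.

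**Choice of coefficients.** For each $t\in(0,1]$, there is $K(t)>0$ such that

$$W(u')\le W(u)+\langle\nabla W(u),u'-u\rangle+K(t)\,|u'-u|^2\qquad\text{whenever }W(u)\ge t,\ u'\in\mathbb S^2.\tag{18}$$

Indeed, $W$ is bounded, and it is smooth near the compact set $\{W\ge t\}$. We may take $K$ to be nonincreasing.

The gradient $\nabla V_j$ is supported in $\{W\ge2^{-j-1}\}$, and by (17) its norm is at most a constant times $|\nabla W|$. We can therefore choose $c_j>0$ so small that

$$c_j\big(\|\eta_j\|_{C^j}+\|V_j\|_{C^j}\big)\le\varepsilon2^{-j},\qquad c_j|\nabla V_j|\le2^{-j}\min\Big\{\frac{\vartheta(W)}{2\beta},\ \frac{|\nabla W|}{20\beta K(W)}\Big\}\quad\text{on }\{W>0\}.\tag{19}$$

Set

$$V=\sum_{j\ge1}c_jV_j,\qquad\widetilde V=\sum_{i\ge1}c_{4i}V_{4i}.$$

These series, and the corresponding series of profiles, converge with all derivatives. Since (5) is linear, both functions are realized by $\varepsilon$-perturbations.

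**Verification.** Part 1 follows from (16). By (16) and (17), every $\nabla V_j$ vanishes on $E$. By (16), every $\nabla V_{4i}$ also vanishes on all the stated bands.

Summing (17) gives $|\nabla V-a\nabla W|\le\frac13a|\nabla W|$, where $a=\sum_jc_ja_j$. The intervals $[\frac542^{-j},\frac522^{-j}]$ cover $(0,1]$, so $a>0$ wherever $W>0$. Hence $\nabla V\ne0$ outside $E$, which proves part 2.

The same inequality gives $\langle\nabla V,\nabla W\rangle\ge\frac12|\nabla V||\nabla W|$. Consider a descent step for $V$, and write $\Gamma=|\nabla V(u)|>0$. By (7) and (19), $|u^+-u|\le2\beta\Gamma\le\vartheta(W(u))$. By (7), (18) and (19),

$$W(u^+)-W(u)\le\Big(-\frac12+\frac14\Big)\beta\Gamma|\nabla W(u)|+4\beta^2K(W(u))\,\Gamma^2\le-\frac{\beta}{20}\,\Gamma\,|\nabla W(u)|<0 .$$

The same computation applies to $\widetilde V$, with the sums restricted to multiples of four. This proves part 3. ∎
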